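# The Cost of Discrete Instruments in Structural Random Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study models with a known structural function, a scalar outcome, at most additive measurement error, and $d\ge2$ random parameters on a cube, when the instrument takes only $K$ values. Suppose the structural function is smooth and satisfies a rank condition, and the support points are $\alpha$ apart. Then the identified set within a Sobolev ball of order $s>d/2$ has worst-case $L^2$ diameter at least of order $\alpha^s$. The linear model attains this order. Without measurement error, with evenly spread support points and under a condition of mild ill-posedness, the minimax mean integrated squared error is of order $K^{-2s/(d-1)}+n^{-2s/(2s+2d-1)}$. In analytic models, no density is point identified by any finite support. This confirms for that class a conjecture of Hoderlein, Nesheim and Simoni. The conjecture fails with less regularity. We construct a smooth model in which three support points identify every density carried by a certain set of nearly full measure. Among Lipschitz models, the smallest support that can identify all densities has exactly $d+1$ points.

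**Keywords:** Structural Models, Random Coefficients, Discrete Instruments, Partial Identification, Inverse Problems.

## 1 Introduction

**Motivation.** Hoderlein, Nesheim and Simoni (2012), henceforth HNS, consider individuals who solve the same economic problem with different parameters $\theta\in\mathbb R^d$. The density of $\theta$ is to be recovered from the distribution of an outcome $C$ given instruments $Z$. Their instruments are continuous. After their Remark 1, they conjecture that discrete instruments would forfeit point identification, as they do in linear models, and they leave this case open. Yet prices, interest rates and experimental treatments usually take finitely many values.

The linear argument does not carry over. If $C=z_j'\theta$ when $Z=z_j$, choose $v_j\perp z_j$ and a smooth bump $\chi$. Adding a small multiple of $\prod_j(v_j\cdot\nabla)\chi$ to a positive density leaves the data unchanged, because the derivatives commute. Derivatives along curved level sets need not commute. Nor is it enough to find perturbations that are almost invisible, since identification depends on exact equality.

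We construct exactly invisible perturbations in nonlinear models and determine their scale. For smooth models satisfying a rank condition, we obtain a sharp lower bound on the identified set in terms of the spacing of the support (Theorem 1). Under further conditions, this yields the minimax rate jointly in sample size and support size (Theorem 4). We also show that the conjecture holds for every density in analytic models, and that it can fail in smooth and in Lipschitz models (Theorems 2 and 3).

**Contributions relative to the Literature.** For linear models, Hermann and Holzmann (2023) and Botosaru and Powell (2026) study which moments are identified under finite support. Gaillac and Gautier (2021) treat identification with limited variation, and Vandermeulen (2026) identifies low-rank measures from finitely many projections. The resolution of $K$ linear projections is classical (Logan, 1975; Natterer, 1986). The order $K^{-s/(d-1)}$ appears in Maiorov's (1999, 2003) bounds for ridge and radial functions, whose proofs use polynomial structure.

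For general nonlinear functions, the closest result is qualitative. Vitushkin and Henkin (1967) show that sums $\sum_jg_j\circ\varphi_j$ with fixed $C^1$ functions $\varphi_j$ are nowhere dense; see also Fridman (1972). This gives an invisible signed measure, but no bound in terms of the support and no control relative to a given density. Stefanov (2020) analyzes sampling of nonlinear transforms up to asymptotically small errors.

To our knowledge, Theorem 1 is the first quantitative form of the Vitushkin–Henkin theorem with the sharp order for smooth families without algebraic structure. Theorem 2 addresses the positivity constraint, which HNS emphasize can identify a density even when the operator is not injective.

Several ingredients are borrowed. Compactness of conditional expectations is used as in Breiman and Friedman (1985). Theorem 2(ii) is related in spirit to Losert's (1982) extremal doubly stochastic measures. Theorem 3(ii) adapts the constructions of Kolmogorov (1957) and Fridman (1967), in the Baire category form of Kahane (1975). The term in $n$ in Theorem 4 is the rate for the linear model (Hoderlein, Klemelä and Mammen, 2010). Johnstone and Silverman (1991) study discretization in linear tomography.

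**Structure of the Paper.** Section 2 presents the model. Section 3 treats identification and Section 4 estimation. Section 5 concludes. Proofs are in the Appendix.

## 2 The structural model

### 2.1 Basic definitions and assumptions

Let $\Theta=[0,1]^d$ with $d\ge2$. Any box can be rescaled to this one. We observe $(C,Z)$, where

$$C=\varphi(Z,\theta)+\varepsilon .$$

The function $\varphi$ is known, and $Z,\theta,\varepsilon$ are independent. The law of $\varepsilon$ is known and may be degenerate at zero. Everything may be read conditionally on a value of the endogenous variables $W$ of HNS. The instrument has support $\{z_1,\dots,z_K\}$, and we write $\varphi_j=\varphi(z_j,\cdot)$.

For $h\in L^1(\Theta)$, let $T_jh$ be the image of the measure $h\,d\theta$ under $\varphi_j$, identified with its density when it has one. Call $h$ *null* if $T_jh=0$ for all $j$. The identified set of a density $f$ is

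$$\Lambda(f)=\{g:\ g\text{ is a density on }\Theta,\ g-f\text{ is null}\}.$$

The error plays no role here. Its characteristic function is nonzero near the origin, and the Fourier transform of $T_jh$ is entire.

Let $\mathcal F(s,M)$ be the set of densities that vanish outside $\Theta$ and satisfy $\|f\|_{H^s(\mathbb R^d)}\le M$. Throughout, $s>d/2$ and some member has norm below $M$. Gradients are taken in $\theta$. We write $u\wedge v=uv'-vu'$, normed by $|u\wedge v|^2=|u|^2|v|^2-(u\cdot v)^2$. Constants implicit in $\lesssim$ and $\asymp$ never depend on the sample size or on the number and location of the support points.

**Assumption 1.** *The support lies in a compact set $\mathcal Z\subset\mathbb R^l$, and $\varphi$ is $C^\infty$ near $\mathcal Z\times\Theta$. There is an interior point $\theta^\circ$ of $\Theta$ with $\nabla\varphi(z,\theta^\circ)\ne0$ for all $z\in\mathcal Z$. Put*

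$$D(z,z')=|\nabla\varphi(z,\theta^\circ)\wedge\nabla\varphi(z',\theta^\circ)|.$$

*There are a neighborhood $U$ of $\theta^\circ$ and constants $c_m$ such that, for all $m$ and all $z,z'\in\mathcal Z$,*

$$\|\nabla\varphi(z,\cdot)\wedge\nabla\varphi(z',\cdot)\|_{C^m(U)}\le c_mD(z,z').$$

The left side of the last display is always $O(|z-z'|)$. The inequality therefore follows from the rank condition $D(z,z')\gtrsim|z-z'|$, which says that the instrument rotates the gradient at one parameter value.

We say that the support has *spacing* $\alpha\in(0,1]$ if $D(z_i,z_j)\ge\alpha$ for all $i\neq j$.

### 2.2 Examples

**Example 1.** Every linear model $\varphi=x(z)'\theta$ with smooth nonvanishing $x$ satisfies Assumption 1. So does $\varphi=\theta_1+z^{\theta_2}$ on $\mathcal Z=[2,3]$, by the rank condition.

**Example 2.** Take the CARA consumption model of HNS, with the gross interest rate $R$ as instrument. By their equation (5.4), consumption has the form

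$$\varphi(R,\gamma,\beta)=b_0(R)+b_1(R)\gamma+b_2(R)\frac{\log(R\beta)}{\gamma},\qquad b_2\neq0 .$$

The derivative in $R$ of $\partial_\gamma\varphi/\partial_\beta\varphi$ is $\beta\{\gamma(b_1/b_2)'-1/(\gamma R)\}$. For given $R$, this vanishes for at most one $\gamma>0$. Hence Assumption 1 holds on a sufficiently short interval around any interest rate. The model is also analytic in $(\gamma,\beta)$.

## 3 Identification of the distribution of parameters

### 3.1 The size of the identified set

**Theorem 1.** *Let Assumption 1 hold and let the support have spacing $\alpha$.*

*(i) For every integer $k\ge0$ and every neighborhood of $\theta^\circ$, there is a null function $h$ supported in that neighborhood with $\|h\|_2=1$ and $\|h\|_{H^k}\lesssim\alpha^{-k}$.*

*(ii) Fix $f\in\mathcal F(s,M)$ with $\|f\|_{H^s}<M$ and $f(\theta^\circ)>0$. Then the $L^2$ diameter of $\Lambda(f)\cap\mathcal F(s,M)$ is $\gtrsim\alpha^s$.*

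*(iii) There are two bounded, observationally equivalent densities whose 1-Wasserstein distance is $\gtrsim\alpha$.*

The proof splits the functions of each outcome into $O(1/\alpha)$ slowly varying directions and an oscillating remainder. The remainders for different support points are almost orthogonal, so all the restrictions they impose can be met by a small correction. This leaves $O(\alpha^{-d})$ linear restrictions, which can be met by a function varying at scale $\alpha$.

**Remark 1 (Sharpness).** Let $\varphi=\theta_1+z'(\theta_2,\dots,\theta_d)$ with support $\{0,1/m,\dots,1\}^{d-1}$, so that $\alpha=1/m$. Polynomial interpolation in $z$ identifies all moments of $\theta$ of degree at most $m$. Jackson's approximation theorems then give upper bounds $O(\alpha^s)$ in (ii) and $O(\alpha)$ in (iii). Thus, at a given spacing, no model satisfying Assumption 1 improves on the linear model by more than a constant.

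### 3.2 The role of positivity

A density that vanishes on a large set might be identified even though null functions exist. The next result requires neither Assumption 1 nor a bound on the spacing.

**Theorem 2.** *(i) If $\varphi_1,\dots,\varphi_K$ are $C^1$, there is a dense open set $V\subset\Theta$ such that $\Lambda(f)$ is infinite-dimensional whenever $\int_Vf>0$. If they are real analytic near $\Theta$, then $V$ has full measure, and no density is point identified.*

*(ii) For every $\eta>0$ and integer $m$, there are a compact set $A\subset\Theta$ of measure at least $1-\eta$ and $C^\infty$ functions $\varphi_1,\varphi_2,\varphi_3$, each within $\eta$ of $\theta_1$ in $C^m$, such that $\Lambda(f)=\{f\}$ for every density $f$ carried by $A$.*

By (i), cross sections at finitely many interest rates never identify the density of $(\gamma,\beta)$ in Example 2. In (ii), the outcome can be taken strictly increasing in $\theta_1$, and $f$ can be uniform on $A$. Identification holds against all densities on $\Theta$, although the operator has an infinite-dimensional null space.

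### 3.3 Identification without smoothness

**Theorem 3.** *(i) If $\varphi_1,\dots,\varphi_K$ are Lipschitz and $K\le d$, there is a nonzero bounded null function.*

*(ii) There are $d+1$ Lipschitz functions for which every density on $\Theta$ is point identified.*

This is an exact order condition for the Lipschitz class. The construction in (ii) does not provide a density for the outcome, which HNS assume.

## 4 Estimation

Given $n$ independent observations, define the minimax risk

$$\mathcal R_{n,K}=\inf_{\hat f}\sup_{f\in\mathcal F(s,M)}\mathbb E\|\hat f-f\|_2^2 .$$

Put $a=(d-1)/2$, and let $Th(\cdot,z)$ be the image of $h\,d\theta$ under $\varphi(z,\cdot)$.

**Assumption 2.** *The set $\mathcal Z$ is a closed ball in $\mathbb R^{d-1}$. There is a closed cube $\Theta'$, containing $\Theta$ in its interior, such that $\varphi$ is smooth and $\nabla\varphi\ne0$ on $\mathcal Z\times\Theta'$. For $h$ supported in $\Theta'$ and each $t\geq0$,*

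$$\|Th\|_{L^2(\mathbb R\times\mathcal Z)}\asymp\|h\|_{H^{-a}},\qquad\|Th\|_{H^{t+a}(\mathbb R\times\mathcal Z)}\lesssim\|h\|_{H^t}.$$

The first relation is a mildly ill-posed case of Assumption 10 of HNS. Both relations hold for $\varphi=\omega(z)'\theta$ when $\omega$ parametrizes a closed hemisphere (Natterer, 1986, Section II.5). Beylkin (1984) and Homan and Zhou (2017) develop estimates of this kind for nonlinear transforms.

**Assumption 3.** *$Z$ is uniform on its support, the spacing is $\alpha\asymp K^{-1/(d-1)}$, and every point of $\mathcal Z$ is within $O(\alpha)$ of a support point.*

**Theorem 4.** *Under Assumptions 1–3 and with $\varepsilon=0$,*

$$\mathcal R_{n,K}\asymp K^{-2s/(d-1)}+n^{-2s/(2s+2d-1)}.$$

A discrete instrument therefore achieves the rate of a continuous one exactly when $K\gtrsim n^{(d-1)/(2s+2d-1)}$. Letting $n\to\infty$ shows that Theorem 1(ii) is sharp in every model covered by Theorem 4.

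Without smoothness, discreteness may cost nothing.

**Proposition 1.** *The functions in Theorem 3(ii) can be chosen so that, with $\varepsilon=0$ and $Z$ uniform, $\mathcal R_{n,d+1}\lesssim n^{-2s/(2s+d)}$. This is the rate for direct observations of $\theta$.*

## 5 Conclusion

In smooth models satisfying the rank condition, the spacing of the instrument limits the resolution at which heterogeneity can be learned, and nonlinearity cannot improve its order. Positivity never restores point identification in analytic models, although it can in smooth ones. Two questions remain open here: the size of the identified set for strongly clustered supports, and the effect of nuisance variables that enter nonadditively.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

By interpolation we may take $k\ge2d$. Set $p=4k$ and $D_{ij}=D(z_i,z_j)\lesssim1$. A small number $\eta>0$ is fixed in Step 4. Until then, implicit constants do not depend on it. Replacing $\alpha$ by $\eta\alpha$, we may assume $\alpha\le\eta$.

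**Step 1: Geometry.** For a small fixed $r>0$, let

$$\psi_j(x)=r^{-1}\{\varphi_j(\theta^\circ+rx)-\varphi_j(\theta^\circ)\},\qquad|x|\le2 .$$

Then $|\nabla\psi_j|\asymp1$, the Hessians are $O(r)$, higher derivatives are bounded, and $|\nabla\psi_i\wedge\nabla\psi_j|\ge D_{ij}/2$. We work on the closed unit ball $B$, and $T_j$ now refers to $\psi_j$.

The lines spanned by the $\nabla\psi_j(0)$ are at mutual distances $\asymp D_{ij}$ in a projective space of dimension $d-1$. So for $t\ge\alpha$, at most $O((t/\alpha)^{d-1})$ indices $i$ have $D_{ij}\le t$. Hence

$$K\lesssim\alpha^{1-d},\qquad\sum_{i\ne j}(\alpha/D_{ij})^d\lesssim1\quad\text{for each }j.\tag{A.1}$$

Let $\rho=1-|x|^2$. Let $w_j(y)$ be the distance from $y$ to the nearer endpoint of the interval $\psi_j(B)$. We also write $w_j$ for $w_j\circ\psi_j$.

The extrema of $\psi_j$ occur at boundary points $P_j^\pm$, where the gradient is normal to the sphere. For $|P|=1$ we have $2P\cdot(P-x)=\rho+|x-P|^2$. Taylor expansion at $P_j^\pm$ therefore gives, for small $r$,

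$$w_j\asymp\rho+\min_\pm|x-P_j^\pm|^2,\qquad|x\wedge\nabla\psi_j|\lesssim\sqrt{w_j}.\tag{A.2}$$

It follows that, for $0\le q\le p$,

$$T_j(\rho^q)\asymp w_j^{\,q+(d-1)/2}.\tag{A.3}$$

To see this, use the coarea formula and the fact that level sets lie on uniformly Lipschitz graphs. On a level set, $\rho\lesssim w_j$ and every point is within $O(\sqrt{w_j})$ of $P_j^+$ or $P_j^-$. This gives the upper bound. For the lower bound, each level contains a point $tP_j^\pm$ with $0\le t\le1$, and there $\rho\gtrsim w_j$. By (A.2), the tangential gradient of $\rho$ is $O(\sqrt{w_j})$. So $\rho\gtrsim w_j$ on a piece of the level set of radius $\gtrsim\sqrt{w_j}$.

Write $m_j=T_j(\rho^p)$ and $\|g\|_j^2=\int g^2m_j$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(B,\rho^pdx)$, so that $\|g(\psi_j)\|=\|g\|_j$.

**Step 2: A smoothing inequality.** Fix $i\ne j$, write $D=D_{ij}$, and consider the vector field

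$$X=\frac{(\nabla\psi_j\wedge\nabla\psi_i)\nabla\psi_i}{|\nabla\psi_j\wedge\nabla\psi_i|^2}.$$

It satisfies $X\psi_i=0$ and $X\psi_j=1$. By Assumption 1, $Y=DX$ has bounded derivatives of every order.

Put $E=D+\sqrt{w_j}$. Since $Y\psi_j=D$, (A.2) gives $|Y\rho|\lesssim E$. Also $1/\rho\lesssim(E/\rho)^2$ and $E/\rho\gtrsim1$. Thus $|Y^m\rho|/\rho\lesssim(E/\rho)^m$ for every $m\ge1$. With $X^*u=-\operatorname{div}(uX)$, the chain rule yields

$$|(X^*)^m\rho^p|\lesssim(E/D)^m\rho^{p-m},\qquad m\le k.$$

Integrate by parts $m$ times, then apply Cauchy–Schwarz and (A.3). For $\gamma\in L^2(m_i)$ and $G\in H^m$ compactly supported inside $\psi_j(B)$, we obtain

$$|\langle\gamma(\psi_i),G^{(m)}(\psi_j)\rangle|\lesssim\|\gamma\|_i\,\Big\|\Big(\frac1{w_j}+\frac1{D\sqrt{w_j}}\Big)^mG\Big\|_j .\tag{A.4}$$

There are no boundary terms because $p>k$. The calculation for smooth $\gamma$ and $G$ extends by density.

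**Step 3: Almost orthogonality.** Partition $\{y\in\psi_j(B):w_j\ge\alpha^3\}$ into intervals $I$ with

$$|I|\asymp\eta\min\{\alpha\sqrt{w_j},\sqrt\alpha\,w_j\}.$$

Both $w_j$ and $m_j$ vary by bounded factors on each interval. The number of intervals is

$$\lesssim(\eta\alpha)^{-1}+\eta^{-1}\alpha^{-1/2}\log(1/\alpha)\lesssim(\eta\alpha)^{-1}.$$

Let $\mathcal H_j$ consist of the $g\in L^2(m_j)$ with $\int_Ig(y)y^m\,dy=0$ for every $I$ and every $0\le m<k$. It is closed and has codimension $\lesssim(\eta\alpha)^{-1}$. We claim that

$$|\langle\gamma(\psi_i),g(\psi_j)\rangle|\lesssim\eta(\alpha/D)^d\|\gamma\|_i\|g\|_j,\qquad g\in\mathcal H_j.\tag{A.5}$$

The part of $g$ on $\{w_j\ge\alpha^3\}$ equals $G^{(k)}$, where $G\in H^k_0(I)$ and $\|G\|_{L^2(I)}\le|I|^k\|g\|_{L^2(I)}$ on each $I$. Moreover,

$$|I|\Big(\frac1{w_j}+\frac1{D\sqrt{w_j}}\Big)\lesssim\eta\Big(\sqrt\alpha+\frac\alpha D\Big)\lesssim\eta\sqrt{\alpha/D}.$$

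Since $k\ge2d$, (A.4) gives (A.5) for this part.

On the remaining set $\{w_j<\alpha^3\}$ we have $\rho\lesssim\alpha^3$. By (A.2),

$$\alpha\lesssim|\nabla\psi_i\wedge\nabla\psi_j|\lesssim\sqrt{w_i}+\alpha^{3/2}$$

there, so $w_i\gtrsim\alpha^2$ when $\eta$ is small. Using (A.3),

$$\int_{\{w_j<\alpha^3\}}\gamma(\psi_i)^2\rho^p\lesssim\alpha^{3p}\int_{\{w_i\gtrsim\alpha^2\}}\gamma^2\,T_i1\lesssim\alpha^p\|\gamma\|_i^2 .$$

Cauchy–Schwarz completes (A.5), because $\alpha^{p/2}\lesssim\eta(\alpha/D)^d$.

By (A.1), (A.5) and Schur's test, for small $\eta$,

$$\Big\|\sum_jg_j(\psi_j)\Big\|^2\ge\frac12\sum_j\|g_j\|_j^2,\qquad g_j\in\mathcal H_j.\tag{A.6}$$

These sums therefore form a closed subspace. Let $\Pi$ be the orthogonal projection onto it.

**Step 4: An exact null function.** Let $N=\lceil c\,\eta^{-1/d}/\alpha\rceil$ for a large constant $c$. Place $N^d$ disjoint translates $b_\nu$ of a fixed smooth bump, scaled to height one and width $\asymp1/N$, in $\{|x|\le1/2\}$. Consider $F=\sum_\nu t_\nu b_\nu$ and

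$$h=(F-\Pi F)\rho^p .$$

By construction, $\int h\,g(\psi_j)=0$ for $g\in\mathcal H_j$. So $h$ is null once $t$ satisfies $O(K/(\eta\alpha))$ linear equations. By (A.1) and the choice of $c$, there are at most $N^d/4$ of them.

Next consider the quadratic form

$$Q(t)=\sum_{m=0}^kN^{-2m}\sum_j\|\partial^mT_j(F\rho^p)\|_2^2 .$$

For a single bump, $\partial^mT_j(b_\nu\rho^p)$ is $O(N^{m+1-d})$ and is supported on an interval of length $O(1/N)$. Hence $\operatorname{tr}Q\lesssim KN^{1-d}\lesssim1$. At most $N^d/4$ eigenvalues exceed $4N^{-d}\operatorname{tr}Q$. We also require $t$ to be orthogonal to their eigenvectors.

The admissible $t$ form a subspace of dimension at least $N^d/2$. Choose a vertex of its intersection with $[-1,1]^{N^d}$. At least half of the coordinates of a vertex equal $\pm1$. Consequently,

$$\|F\|\asymp1,\qquad|F|\le1,\qquad\operatorname{Lip}F\lesssim N,\qquad Q(t)\lesssim1 .$$

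On the support of $T_j(F\rho^p)$ we have $m_j\asymp1$. Each $g\in\mathcal H_j$ has mean zero on intervals of length $O(\eta\alpha)$. Poincaré's inequality gives

$$|\langle F,g(\psi_j)\rangle|\lesssim\eta\alpha\,\|g\|_j\,\|\partial T_j(F\rho^p)\|_2 .$$

Summing over $j$ and using (A.6) and $Q(t)\lesssim1$, we find $\|\Pi F\|\lesssim\eta\alpha N\lesssim\eta^{1-1/d}$. Now fix $\eta$ so small that $\|\Pi F\|\le\|F\|/2$. Then $N\asymp1/\alpha$ and

$$\int hF=\|F\|^2-\|\Pi F\|^2\gtrsim1,\qquad\|h\|_2\asymp1.\tag{A.7}$$

**Step 5: Regularity.** Write $\Pi F=\sum_jg_j(\psi_j)$ with $g_j\in\mathcal H_j$. Since $h$ is null,

$$m_jg_j=T_j(F\rho^p)-\sum_{i\ne j}T_j\big(g_i(\psi_i)\rho^p\big).\tag{A.8}$$

For $m\le k$, duality in (A.4) gives

$$\big\|w_j^m\,m_j^{-1}\,\partial^mT_j\big(g_i(\psi_i)\rho^p\big)\big\|_j\lesssim D_{ij}^{-m}\|g_i\|_i .$$

Integration by parts along $\nabla\psi_j/|\nabla\psi_j|^2$, together with (A.3), gives $|\partial^mm_j|\lesssim T_j(\rho^{p-m})\lesssim w_j^{-m}m_j$.

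Define $S_m^2=\sum_j\|w_j^mg_j^{(m)}\|_j^2$. By (A.6), $S_0\lesssim1$. Divide (A.8) by $m_j$ and differentiate. Leibniz's rule, the bound $Q(t)\lesssim1$ and Schur's test with (A.1) give

$$S_m\lesssim\alpha^{-\max(m,d)},\qquad m\le k .$$

Each derivative of $(\Pi F)\rho^p$ of order at most $k$ is a sum over $m\le k$ of expressions

$$J_m=\rho^{p-k}\sum_jA_{jm}\,g_j^{(m)}(\psi_j),$$

where the $A_{jm}$ have uniformly bounded derivatives. Since $\rho\lesssim w_j$ and $p=4k$, the diagonal terms of $\|J_m\|_2^2$ total $O(S_m^2)$. For $m<d$, this already gives $\|J_m\|_2\lesssim\sqrt K\,\alpha^{-d}\lesssim\alpha^{-k}$.

For $m\ge d$, integrate the $(i,j)$ cross term by parts $m$ times along $X$. It is bounded by a constant times

$$D_{ij}^{-m}\int|g_i^{(m)}(\psi_i)|\,|g_j(\psi_j)|\,\rho^{2p-3k}\lesssim D_{ij}^{-m}\|w_i^mg_i^{(m)}\|_i\|g_j\|_j .$$

Schur's test now gives $\|J_m\|_2^2\lesssim S_m^2+\alpha^{-m}S_mS_0\lesssim\alpha^{-2m}$.

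To justify these integrations by parts, and the extension of $h$ by zero, insert a smooth cutoff $\chi(\rho/\delta)$ and let $\delta\to0$. Each derivative of the cutoff costs $O(1/\rho)$, so the bounds above provide dominating functions. Since $\|F\rho^p\|_{H^k}\lesssim N^k$, we conclude that $\|h\|_{H^k(\mathbb R^d)}\lesssim\alpha^{-k}$. Returning to the variable $\theta$ and normalizing proves (i).

**Step 6: Consequences.** For (ii), take $k\ge s$ and a neighborhood on which $f$ is bounded away from zero. By Sobolev embedding, $f+c'h/\|h\|_{H^s}$ belongs to $\Lambda(f)\cap\mathcal F(s,M)$ for a fixed small $c'>0$. Interpolation gives $\|h\|_{H^s}\lesssim\alpha^{-s}$, so its distance from $f$ is $\gtrsim\alpha^s$.

For (iii), normalize the positive and negative parts of $h$ to be densities. They are bounded and observationally equivalent. By (A.7), their integrals against $F$ differ by $\gtrsim1$, while $\operatorname{Lip}F\lesssim1/\alpha$. ∎

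### A.2 Proof of Theorem 2

**Lemma A.1.** *Let $\varphi_1,\dots,\varphi_K$ be $C^1$ near a set $A$ of positive measure, with nonzero and pairwise nonparallel gradients on $A$. Then some nonzero bounded null function vanishes outside $A$.*

*Proof.* Restrict to a small ball around a density point of $A$. Add a linear function $\varphi_0$ whose gradient is parallel to none of the others there. Each pair $(\varphi_i,\varphi_j)$ extends to a coordinate system, so it has a bounded joint density under Lebesgue measure on $A$.

We first prune $A$. Cycle repeatedly through $j=0,\dots,K$. At each step, remove the levels of $\varphi_j$ on which the current density $T_j1_A$ lies in $(0,\tau)$. A level is removed at most once, so the total loss of measure is $O(\tau)$. For small $\tau$, the limiting set, again called $A$, has positive measure. By monotone convergence, each $T_j1_A$ takes values in $\{0\}\cup[\tau,\infty)$ almost everywhere.

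Let $P_j$ be conditional expectation given $\varphi_j$ on $L^2(A)$. For $i\ne j$, the operator $P_iP_j$ now has a bounded kernel. It is therefore compact and maps $L^2$ into $L^\infty$.

Let $\Sigma$ be the summation map from $\bigoplus_{j\ge1}P_jL^2(A)$ to $L^2(A)$. Then $\Sigma^*\Sigma$ is the identity plus a compact operator, so $\Sigma$ has closed range. It is not onto. Otherwise $\Sigma^*$ would be bounded below, whereas it is compact on the infinite-dimensional space $P_0L^2(A)$.

Choose a bounded $F$ outside the range, and let $\sum_ju_j$, with $u_j=P_ju_j$, be its projection onto the range. The residual $h=F-\sum_ju_j$ is nonzero and null. It is bounded because $u_j=P_jF-\sum_{i\ne j}P_jP_iu_i$. ∎

*Part (i).* Let $V$ be the set of interior points near which each of the fields $\nabla\varphi_j$ and $\nabla\varphi_i\wedge\nabla\varphi_j$ vanishes either identically or nowhere. Its complement lies in a finite union of boundaries of closed sets, so $V$ is open and dense. In the analytic case these boundaries have measure zero.

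Near a point of $V$, discard the constant functions. Functions with everywhere parallel gradients are locally functions of one another, so keep one from each class. If none remains, use $\theta_1$.

If $\int_Vf>0$, then some set $\{f\ge\delta\}$ meets such a neighborhood in positive measure. Apply Lemma A.1 to infinitely many disjoint subsets of the intersection. This gives linearly independent null functions $h$, each with $f+th\ge0$ for small $|t|$.

*Part (ii).* Let $F_1,F_2,\dots$ list the monomials, each infinitely often. We construct smooth functions $u_q$ and decreasing compact sets $A_q$ such that $u_q$ takes finitely many values on $A_q$, all rational. Start from $u_0=0$ and $A_0=\Theta$.

At stage $q$, choose $\xi>0$ with $\xi u_{q-1}\in2\pi\mathbb Z$ on $A_{q-1}$. Since $\cos(\xi\theta_1)\ne0$ almost everywhere, there are finitely many disjoint closed cubes, omitting measure at most $\eta2^{-q}$, with the following property. On each cube, some rational constant $v$ satisfies $|v\cos(\xi\theta_1)-F_q|<1/q$.

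Let $v_q$ be a smooth function equal to these constants on the cubes, and let $A_q$ be the part of $A_{q-1}$ in the cubes. For rational $\delta>0$, put

$$u_q=u_{q-1}+\delta v_q,\qquad H_q[u]=\frac{\sin\xi(\theta_1+u)-\sin\xi\theta_1}{\xi\delta}.$$

Choose $\delta$ so small that:

- $|H_q[u_q]-F_q|<2/q$ on $A_q$;
- $\|\delta v_q\|_{C^{m+q}}\le\eta2^{-q}$;
- $|H_i[u_q]-H_i[u_{q-1}]|\le2^{-q}$ for all $i<q$.

The limit $u=\lim u_q$ is smooth, and $|H_q[u]-F_q|\le2/q+2^{-q}$ on $A=\bigcap_qA_q$.

Take $\varphi_1=\theta_1$, $\varphi_2=\theta_1+u$ and $\varphi_3=\theta_1+b$, where $b\ge0$ is smooth, small in $C^m$, and has zero set $A$. Let $f$ be carried by $A$ and let $g\in\Lambda(f)$. Then $\int bg=\int bf=0$, so $g$ is carried by $A$. Also $\int(f-g)H_q[u]=0$ for all $q$. Thus $f$ and $g$ have the same moments, and $f=g$. ∎

### A.3 Proof of Theorem 3

*Part (i).* Let $r$ be the largest rank that $(\nabla\varphi_1,\dots,\nabla\varphi_K)$ attains on a set of positive measure.

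Suppose $r=d$, so that $K=d$. A Lipschitz map agrees with a $C^1$ map outside a set of arbitrarily small measure (Federer, 1969, Theorem 3.1.16). Their gradients agree almost everywhere on the set where the maps agree. So Lemma A.1 applies.

Suppose $r<d$. Relabel so that $\det(\partial_i\varphi_j)_{i,j\le r}$ is not almost everywhere zero. Let $J$ denote the Jacobian determinant in $\theta_1,\dots,\theta_{r+1}$. Put $h=J(\varphi_1,\dots,\varphi_r,\chi)$, where $\chi$ is smooth, compactly supported inside $\Theta$, and equal to $\theta_{r+1}$ on a large subcube. Then $h$ is bounded and nonzero. For smooth $g$, the rank bound gives

$$g(\varphi_j)\,h=J\big(\varphi_1,\dots,\varphi_r,\chi\,g(\varphi_j)\big).$$

The Jacobian of a Lipschitz map with a compactly supported component integrates to zero. So $h$ is null.

*Part (ii).* Let $\mathcal X$ be the set of paths $u:[0,1]\to\mathbb R^{d+1}$ that are 1-Lipschitz for the $\ell^1$ norm. It is complete in the uniform metric. For $(u^1,\dots,u^d)\in\mathcal X^d$, set

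$$\varphi_j(\theta)=\sum_{i=1}^du^i_j(\theta_i),\qquad j=1,\dots,d+1 .$$

Fix a nonzero polynomial $F$ with rational coefficients and an integer $m\ge1$. Let $\mathcal O(F,m)$ be the set of elements of $\mathcal X^d$ for which there are continuous $g_j$ and a measurable $\kappa:\Theta\to[1,d+1]$ such that

$$|g_j|\le\|F\|_\infty,\qquad\|g_j(\varphi_j)\|_2<2\|F\|_2,\qquad\Big\|\sum_jg_j(\varphi_j)-\kappa F\Big\|_2<\frac1m.\tag{A.9}$$

This set is open. We show that it is dense.

Shrink the given paths slightly, and take a grid of mesh $1/L$ with $L$ large. Perturb the grid values slightly so that each $\varphi_j$ is injective on the product grid. Join consecutive values by moving one coordinate at a time, at constant speed. The new paths belong to $\mathcal X$ and are close to the old ones.

Let $E_j$ be the set of $\theta$ such that, for every $i$, coordinate $j$ of $u^i$ is at rest at time $\theta_i$. There are $d$ paths and $d+1$ coordinates, so the $E_j$ cover almost all of $\Theta$. On $E_j$, the function $\varphi_j$ equals its value at a neighboring grid point. Off $E_j$, it is piecewise affine with nonzero gradient, so it takes its grid values only on a null set.

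Let $g_j$ be a sum of narrow tent functions, with height $F(x)$ at $\varphi_j(x)$ for each grid point $x$. As the tents narrow, $g_j(\varphi_j)$ converges boundedly and almost everywhere to a function within $O(1/L)$ of $F1_{E_j}$. So (A.9) holds with $\kappa=\sum_j1_{E_j}$.

By Baire's theorem, we can choose an element of every $\mathcal O(F,m)$. Let $h$ be null. Integrating (A.9) against $h$ and letting $m\to\infty$ gives

$$\|h\|_1\le(d+1)\int|h|\,|F-\operatorname{sign}h| .$$

The right side can be made arbitrarily small by the choice of $F$. Hence $h=0$. ∎

### A.4 Proof of Theorem 4

*Lower bound.* By mixing, choose $f_0\in\mathcal F(s,M)$ with norm below $M$ that is bounded away from zero on a ball around $\theta^\circ$. Theorem 1(ii) gives $\mathcal R_{n,K}\gtrsim\alpha^{2s}$.

Next place $N^d$ disjoint mean-zero bumps $b_\nu$, of height one and width $\asymp1/N$, in the concentric ball of half the radius. For small $c$, all the densities $f_0+cN^{-s}\sum_\nu\pm b_\nu$ belong to $\mathcal F(s,M)$. Their outcome densities are bounded below on the support of each $T_jb_\nu$, and $\|T_jb_\nu\|_2^2\lesssim N^{1-2d}$.

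Changing one sign therefore produces a $\chi^2$ divergence $O(N^{1-2d-2s})$ per observation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12), with $N\asymp n^{1/(2s+2d-1)}$, gives $\mathcal R_{n,K}\gtrsim N^{-2s}$.

*Upper bound.* For dyadic $N$, let $V_N$ be spanned by the Daubechies scaling functions at scale $1/N$ whose supports meet $\Theta$. We take them sufficiently regular. For large $N$ they are supported in $\Theta'$, and $\dim V_N\lesssim N^d$. Let $f_N$ be the orthogonal projection of $f$ onto $V_N$. We use the standard estimates

$$\|f-f_N\|_{H^t}\lesssim N^{t-s}\quad(t=-a,0,s),\qquad\|v\|_{H^t}\lesssim N^{t+a}\|v\|_{H^{-a}}\quad(v\in V_N,\ 0\le t\le2).$$

Regard $G=Th$ as a function of $z$ with values in $L^2(\mathbb R)$, and put $\|G\|_K^2=K^{-1}\sum_j\|G(z_j)\|_2^2$. The support points are $\gtrsim\alpha$ apart, since $D(z,z')\lesssim|z-z'|$. Apply the Sobolev embedding to $G$ and its $z$-derivatives on balls of radius $O(\alpha)$ around them. This gives

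$$\|G\|_K\lesssim\|G\|_{L^2}+\alpha^{s+a}\|G\|_{H^{s+a}},$$

$$\|G\|_{L^2}\lesssim\|G\|_K+\alpha\|G\|_{H^1}+\alpha^{a+2}\|G\|_{H^{a+2}} .$$

Assumption 2 and interpolation give $\|Tv\|_{H^t}\lesssim N^t\|Tv\|_{L^2}$ for $v\in V_N$ and $0\le t\le a+2$. So if $\alpha N$ is below a small constant,

$$\|v\|_2\lesssim N^a\|Tv\|_K\quad(v\in V_N),\qquad\|T(f-f_N)\|_K\lesssim N^{-s-a}.\tag{A.10}$$

Let $\hat f$ minimize $\|Tv\|_K^2-2n^{-1}\sum_iTv(C_i,Z_i)$ over $v\in V_N$. Then $T\hat f$ is the orthogonal series estimator of $Tf$ in the space $TV_N$. The function $Tf$ is uniformly bounded, because $s>d/2$ and $\nabla\varphi\ne0$. The variance in $\|\cdot\|_K$ is therefore $O(N^d/n)$. By (A.10),

$$\mathbb E\|\hat f-f\|_2^2\lesssim N^{-2s}+N^{2d-1}/n .$$

Take $N\asymp\min\{1/\alpha,\,n^{1/(2s+2d-1)}\}$. If this minimum is too small for the construction, the claimed rate is of order one and the zero estimator suffices. ∎

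### A.5 Proof of Proposition 1

Use the functions constructed in Section A.3, and let $P_j$ be conditional expectation given $\varphi_j$ on $L^2(\Theta)$. Integrate (A.9) against $h\in L^2(\Theta)$, let $m\to\infty$, and then let $F\to h$. This gives

$$\|h\|_2\le2\sum_j\|P_jh\|_2 .$$

So the adjoint of the summation map is bounded below. Hence every $F\in L^2(\Theta)$ can be written as $\sum_jg_j(\varphi_j)$ with $\sum_j\|g_j(\varphi_j)\|_2^2\lesssim\|F\|_2^2$.

The statistic $(d+1)\sum_j1\{Z=z_j\}g_j(C)$ is then unbiased for $\int Ff$, with variance $O(\|f\|_\infty\|F\|_2^2)$. Estimate each coefficient of the projection $f_N$ from Section A.4 in this way. The risk is $O(N^{-2s}+N^d/n)$, and $N\asymp n^{1/(2s+d)}$ gives the result. ∎
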